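# Spectral Least Squares versus Maximum Likelihood: A Nearly Tight Oracle Separation for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral representation learning fits the transition kernel of a low-rank MDP by least squares instead of maximum likelihood. The guarantee for SPEDER (Ren et al., 2023) omits a constant that depends on a bound on the transition densities and can be as large as the number of states. We show that, in the worst case, reweighting the objective cannot remove this cost.

We consider learners that sample trajectories and access the model class only by minimizing entrywise weighted least-squares objectives, with ties broken in a fixed order. The weights and targets are arbitrary and may be chosen adaptively. We construct MDPs with $N+2$ states and two actions whose rank, effective horizon and log class size are polylogarithmic in $N$. Every such learner making polynomially many oracle calls needs $\Omega(N/\log^9N)$ transitions to find a near-optimal policy. On the same instances, one maximum likelihood call identifies the model from polylogarithmically many transitions. The lower bound is tight up to polylogarithmic factors and also holds under the normalization assumptions of SPEDER.

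## 1 Introduction

Low-rank MDPs can be learned at a cost that does not depend on the number of states. Given a finite class $\mathcal F$ containing the true kernel, maximum likelihood estimation (MLE) yields a sample complexity polynomial in the rank, the horizon, the number of actions and $\log|\mathcal F|$ (Agarwal et al., 2020; Uehara et al., 2022; Huang and Cheng, 2026). The likelihood of a factored kernel is hard to optimize, so Ren et al. (2023) proposed SPEDER, which uses a quadratic objective derived from the singular value decomposition. They proved a sample complexity bound of the same form.

That bound omits a constant depending on an upper bound $C$ on all densities in the class. Following the constant through their proofs gives a factor linear in $C$. On a state space of unit volume, $C$ counts the distinguishable states, and it can be exponential in the dimension of the observations. Ren et al. observe that their $L_2$ guarantee and the $L_1$ guarantee of MLE are in general incomparable.

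The factor $C$ might be an artifact of one unweighted objective. A learner could change the base measure, penalize large predictions on observed transitions, or approach the likelihood by iteratively reweighted least squares. Each of these keeps the objective quadratic. We ask whether any such procedure recovers the guarantee of MLE, and show that in the worst case none does. Our contributions are as follows.

- We describe these procedures by one oracle, which minimizes any entrywise convex quadratic over the class and breaks ties in a fixed order (Section 2.2).
- We construct a realizable class of valid low-rank kernels on $N+2$ states in which the oracle almost never returns the true kernel (Section 3).
- We show that a learner restricted to this oracle, with trajectory access and $\exp(\log^2N)$ calls, needs $\Omega(N/\log^9N)$ transitions to estimate the model or to find a good policy. MLE needs polylogarithmically many (Section 4).
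- We deduce that, for such learners, the linear dependence of SPEDER on $C$ is optimal up to polylogarithmic factors, under SPEDER's own assumptions (Section 4.2).

## 2 Preliminaries

### 2.1 Low-Rank Markov Decision Processes

An MDP is a tuple $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with rewards in $[0,1]$. We write $V^\pi$ for the expected discounted return of $\pi$ from $\rho$, and $V^*$ for its maximum.

**Definition 1.** An *instance of rank $d$* is an MDP together with a finite ordered list $\mathcal F$ of transition kernels that contains $P$. Each $f\in\mathcal F$ comes with a factorization $f(s'|s,a)=\langle\phi(s,a),\mu(s')\rangle$ satisfying
$$\|\phi(s,a)\|_2\le1,\qquad \Big\|\sum_{s'}\mu(s')v(s')\Big\|_2\le\sqrt d\quad\text{whenever }\|v\|_\infty\le1 .$$
The reward is $r=\langle\phi,\theta_r\rangle$ for the true features, with $\|\theta_r\|_2\le\sqrt d$.

### 2.2 An Oracle View of Spectral Objectives

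**Definition 2.** The *least-squares oracle* takes real arrays $w\ge0$ and $b$. It returns the first exact minimizer in the list $\mathcal F$ of
$$L_{w,b}(f)=\sum_{s,a,s'}\Big(w(s,a,s')\,f(s'|s,a)^2-2\,b(s,a,s')\,f(s'|s,a)\Big). \tag{1}$$
The answer consists of the whole kernel and both of its factors.

Table 1 lists examples. There, $n^+$ counts observed transitions and $n^-$ gives the weights of the negative pairs.

| Objective | $w$ | $b$ |
|---|---|---|
| Estimator analyzed by Ren et al. (2023) | $\sum_{y}n^+(s,a,y)$ | $n^+$ |
| Spectral contrastive loss with base measure $p$ | $n^-/p(s')^2$ | $n^+/p(s')$ |
| Newton step for the likelihood at a positive kernel $\hat f$ | $n^+/\hat f^2$ | $2n^+/\hat f$ |
| Linear optimization over $\mathcal F$ | $0$ | arbitrary |

*Table 1: Objectives of the form (1).*

A *least-squares learner* knows $\mathcal S,\mathcal A,r,\rho,\gamma$ and the distribution from which the instance is drawn. It accesses the drawn class $\mathcal F$ only through the oracle. In one *step* it either restarts from $\rho$ or takes an action and observes the next state. It may randomize, interleave steps with oracle calls, and use unlimited computation. It outputs a policy $\hat\pi$, possibly history-dependent, and a kernel $\widehat P$, which need not lie in $\mathcal F$.

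## 3 The Hard Instance

Let $N$ be large and put $\ell=\lceil\log_2N\rceil$. Fix an integer $\Lambda$ with $\ell\le\Lambda\le N^{1/30}$. The learner will be allowed $e^\Lambda$ oracle calls. Set
$$n=\lfloor N/\ell^9\rfloor,\qquad \eta=1/\ell,\qquad \Delta=2\ell^3,\qquad 1-\gamma=\Lambda^{-12},$$
and let $J$ be the integer with $\Lambda^{10}\le N2^{-J}<2\Lambda^{10}$. Then $10\le J\le\ell$. All asymptotic notation refers to $N\to\infty$ and is uniform in $\Lambda$ and in the learner.

**Hidden labels.** There are $2J$ latent values: *lock levels* $\mathsf L_1,\dots,\mathsf L_J$ and *traps* $\mathsf T_1,\dots,\mathsf T_J$. Both $\mathsf L_j$ and $\mathsf T_j$ have probability $p_j$, where $p_j=2^{-j-1}$ for $j<J$ and $p_J=2^{-J}$. We write $p_z$ for the probability of latent value $z$.

A *labeling* $\sigma$ gives each $s\in[N]$ a latent value $z(s)$ and a key $\kappa(s)\in\{0,1\}$. Under the prior $\nu$ these are all independent, with $z(s)\sim p$ and $\kappa(s)$ uniform. For $x=(s,a)$ in $\mathcal X=[N]\times\{0,1\}$, define
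$$g(x)=\begin{cases}z(s)&\text{if $z(s)$ is a trap},\\ \mathsf L_{\min(j+1,J)}&\text{if $z(s)=\mathsf L_j$ and $a=\kappa(s)$},\\ \mathsf L_1&\text{otherwise.}\end{cases}$$
A direct check shows that $g(x)\sim p$ under $\nu$ for every fixed $x$. Also $\sum_zp_z^2\in[1/6,1/5]$.

Let $N_z$ be the number of states with latent value $z$, and let $h_z=N/N_z$. Call $\sigma$ *balanced* if $|N_z/(Np_z)-1|\le1/3$ for all $z$. In that case
$$3/4\le h_zp_z\le3/2,\qquad 3\le h_z\le 2N/\Lambda^{10}. \tag{2}$$
Define the $\mathcal X\times[N]$ matrix
$$Z(\sigma)_{xy}=\sum_zh_z\,\mathbf 1[g(x)=z]\,\mathbf 1[z(y)=z].$$
Each of its rows sums to $N$.

**Kernels.** The state space is $[N]\cup\{s_+,s_{++}\}$, and $\rho$ is uniform on $[N]$. The reward is one at $s_+$ and $s_{++}$, and zero elsewhere.

Call an $\mathcal X\times[N]$ matrix *admissible* if its rows sum to $N$, its entries are at least $-\eta/2$, and its rank is at most $\Lambda^{21}$. Let $A$ be admissible, let $s^\circ\in[N]$, and let $G$ have zero row sums and entries of magnitude at most $\eta/(2N)$. The kernel $\mathrm{Ker}(A,G,s^\circ)$ moves $s^\circ\to s_+\to s_{++}\to s_{++}$ under both actions. From any other $x\in\mathcal X$ it moves to $y\in[N]$ with probability
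$$\frac{\eta+(1-\eta)A_{xy}}N+G_{xy}.$$

**The true kernel.** Let $\Gamma_{xy}=1$ for $y<N$ and $\Gamma_{xN}=1-N$. Draw $\sigma$ from $\nu$ conditioned on being balanced. Draw $s^\star$ uniformly among the states with latent value $\mathsf L_J$, and independently draw $\zeta$ uniformly from $[0,N^{-4}]$. The true kernel is
$$P=\mathrm{Ker}(Z(\sigma),\zeta\Gamma,s^\star).$$
The perturbation $\zeta\Gamma$ is there only to handle exact minimization.

**The class.** Let $\delta=e^{-7\Lambda}$, and let $\mathbf e_{xy}$ denote a matrix unit. Let $\mathcal G$ consist of the matrices
$$\zeta'\Gamma\pm\tfrac\delta2(\mathbf e_{xy}-\mathbf e_{xN}),\qquad \zeta'\in[0,N^{-4}]\cap\delta^3\mathbb Z,\quad x\in\mathcal X,\quad y\in[N].$$
Then $|\mathcal G|=e^{O(\Lambda)}$. Lemma 6 supplies a fixed set $\mathcal D$ of $e^{O(\Lambda^{23})}$ admissible matrices. The *decoys* are the kernels $\mathrm{Ker}(A,G,s^\circ)$ with $A\in\mathcal D$, $G\in\mathcal G$ and $s^\circ\in[N]$. They do not depend on the random draw. The list $\mathcal F$ consists of the decoys followed by $P$.

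Every member has rank at most $\Lambda^{21}+5$, and $r(s,a)=P(s_{++}|s,a)$. By Lemma 8, we obtain an instance in the sense of Definition 1 with
$$d\le\Lambda^{24},\qquad \ln|\mathcal F|\le\Lambda^{24}.$$
We have not optimized these exponents.

**Remark (why squares fail).** On an observed transition, $Z$ is of order $2^j$ with probability of order $2^{-j}$. The logarithm of this variable has light tails, so the likelihood gains evidence steadily. A sum of its squares is dominated by a few terms, so a decoy with a few spikes can compete. The difficulty is to make this work for all weights, using a small fixed family of valid low-rank kernels, and with far more than $\sqrt N$ samples, when trajectories intersect.

## 4 Theoretical Analysis

Both theorems concern the random instance of Section 3. Probabilities and expectations are over the instance, the data and the learner. Their proofs are in Appendix A.

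### 4.1 Lower Bound for Transition Estimation

**Theorem 1 (Estimation).**

(a) Every least-squares learner with at most $N/\ell^9$ steps and $e^\Lambda$ oracle calls satisfies
$$\mathbb E\ \frac1{|\mathcal X|}\sum_{x\in\mathcal X}\mathrm{TV}\big(\widehat P(\cdot|x),P(\cdot|x)\big)\ge\frac45-o(1).$$

(b) Given $\lceil5\ln|\mathcal F|\rceil$ independent transitions from uniform $x\in\mathcal X$, the maximizer of the likelihood over $\mathcal F$ is $P$ with probability $1-o(1)$.

### 4.2 Lower Bound for Online Exploration

**Theorem 2 (Exploration).** Every instance in the support has $(1-\gamma)V^*=1-o(1)$. Every least-squares learner with at most $N/\ell^9$ steps and $e^\Lambda$ oracle calls has
$$\mathbb E\big[(1-\gamma)V^{\hat\pi}\big]=o(1).$$

Take $\Lambda=\ell^2$. The rank, effective horizon and $\ln|\mathcal F|$ are then polylogarithmic in $N$, and the number of calls exceeds every polynomial in $N$. Tabular Q-learning with a truncated horizon (Jin et al., 2018) finds a near-optimal policy in $N\,\mathrm{polylog}(N)$ steps without using $\mathcal F$. So the bound is tight up to polylogarithmic factors.

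Ren et al. (2023) additionally assume that all densities in the class are at most $C$ and that the fitted kernel is valid. Their Assumptions 2 and 3 require
$$\int_{\mathcal S}\Big(\sum_a\|\phi(s,a)\|_2\Big)^2ds\le d,\qquad \int_{\mathcal S}\Big(\sum_ar(s,a)\Big)^2ds\le d. \tag{3}$$
On a continuous state space, we let $w$ and $b$ in (1) be finite measures, with $b$ signed.

**Corollary 3.** For every large integer $C$ there is a distribution over instances on $\mathcal S=[0,1]$ with two actions that satisfy these assumptions, and in which $d$, $\ln|\mathcal F|$ and $1/(1-\gamma)$ are polylogarithmic in $C$. A least-squares learner with $\mathrm{poly}(C)$ calls needs $\Omega(C/\log^9C)$ steps to find a $\frac12$-optimal policy with probability $2/3$.

*Proof.* Take $N=C-2$ and $\Lambda=\ell^2$. Replace each state by an interval of length $1/C$, within which the observation is uniform. Densities are at most $C$, and both integrals in (3) are at most $4\le d$. All kernels are piecewise constant, so each query reduces to a finite one. The position inside an interval is independent noise that a learner can simulate. Now apply Theorem 2. ∎

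In particular, for no $\beta>0$ can such a learner achieve sample complexity $C^{1-\beta}\,\mathrm{poly}(d,|\mathcal A|,\frac1{1-\gamma},\frac1\epsilon,\log|\mathcal F|)$.

**Remark (product classes).** The lower bounds persist if the oracle ranges over a product $\Phi\times\Psi$, provided that mismatched pairs may be signed. Fix a decoy $f_0$ and write each member as $f_0+(f-f_0)$. Factor the true difference in one block of coordinates and all decoy differences in another. This costs a constant factor in $d$. A true factor paired with a decoy factor then gives $f_0$. List the pairs involving a true factor last. The oracle returns one of them only if $P$ strictly beats every decoy, which is the event that our proof excludes.

## 5 Related Work

**Representation learning in low-rank MDPs.** Likelihood-based algorithms were developed by Agarwal et al. (2020) and Uehara et al. (2022). For time-homogeneous MDPs of horizon $H$, Huang and Cheng (2026) attain $\widetilde O(H^3d|\mathcal A|\log|\mathcal F|/\epsilon^2)$ episodes with an MLE oracle and prove a nearly matching lower bound. Such minimax bounds allow unrestricted access to the class, so they cannot distinguish between objectives. The quadratic objective of Ren et al. (2023) is a form of the spectral contrastive loss of HaoChen et al. (2021). Gao et al. (2025) survey its successors.

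**Oracle lower bounds.** Our access model follows the black-box approach of Hazan and Koren (2016). The closest result is due to Golowich et al. (2024), who show that regression on a single observation does not suffice for efficient exploration in block MDPs. Our oracle sees pairs of states, optimizes over entire transition models, and does suffice under the assumptions of Ren et al. when $C$ is small.

Rohatgi and Foster (2025) show that two-context regression is necessary and sufficient for reward-free exploration in block MDPs, under a regularity condition. Their oracle fits an arbitrary bounded function of two latent states, while ours fits the kernel itself, so the results are consistent. To our knowledge, no earlier work separates the spectral oracle from MLE in low-rank MDPs or gives a nearly tight sample lower bound against it.

**Squared loss for densities.** The role of sup-norm bounds in $L_2$ density estimation is studied by Birgé (2014). Kato and Teshima (2021) describe how density-ratio objectives overfit by placing large values on sample points. Neither work treats adaptive sequences of objectives.

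**Techniques.** The lock is a controlled version of the winning streak chain (Levin and Peres, 2017). The pinning argument in Lemma 5 is the density-restoring argument of Göös et al. (2016) and Coretti et al. (2018). Averaging a few unbiased random atoms is Maurey's method (Pisier, 1981).

## 6 Conclusion

For learners that sample trajectories and make polynomially many calls, entrywise weighted least squares can require nearly tabular sample complexity on classes where one MLE call succeeds with polylogarithmically many samples. The density constant in the analysis of SPEDER is therefore a real cost of the oracle. The result is for worst-case classes and makes no prediction about particular neural architectures. It leaves open quadratic objectives with cross terms between entries, such as kernel scores, and learners with a generative model.

## A Proof Details

**Proof Sketch.**

- Given the learner's data, the labels are close in law to labels that are independent across small groups of states (Lemma 4).
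- Within any event that is not very unlikely, $Z$ can be imitated by a random admissible matrix of low complexity. Up to negligible errors, this matrix has the same entrywise means and no larger second moments (Lemma 5).
- Apply this to the event that $Z$ beats all decoys on a query. Since (1) depends only on those moments, the event must be very unlikely (Lemmas 6 and 7).
- The learner can therefore simulate the oracle from the decoys alone, and it almost never finds $s^\star$.

### A.1 The Labels Given the Data

Call a law $\mathsf M$ on labelings *local* if $[N]$ has a partition into *cells* of size at most $\Delta$ such that:

1. the labels of different cells are independent;
2. each single label $\sigma(s)$ has its prior law;
3. if one state of a cell has latent value $\mathsf T_j$, then all states of that cell do.

We compare two experiments. In the *hybrid experiment*, $\sigma\sim\nu$, and each step carries an independent coin that shows "reset" with probability $\eta$. A step is a *link* if it is neither a restart nor a reset. At a link, the returned state $y_t$ is uniform among the states with latent value $g(y_{t-1},a_t)$, and arbitrary if there are none. At other steps it is uniform on $[N]$. In the *null experiment*, every $y_t$ is independent and uniform. The transcript $T$ records the agent's random seed, the coins, the actions and the states.

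**Lemma 4.** Consider any agent that takes $n'\le2n$ steps. There are local laws $\mathsf M_T$ such that the hybrid law of $(T,\sigma)$ is within total variation $o(1)$ of the following *ideal law*: draw $T$ from the null experiment, then draw $\sigma\sim\mathsf M_T$. Under every local law, $\sigma$ is balanced with probability $1-o(1)$.

*Proof.* Let $\varepsilon_z=N_z/(Np_z)-1$. Under a local law, independence across cells and Cauchy–Schwarz within cells give
$$\mathbb E\varepsilon_z^2\le\Delta/(Np_z). \tag{4}$$
The sum over $z$ is $O(\Delta/\Lambda^{10})$, so Chebyshev's inequality proves the last claim.

*The link graph.* Form a multigraph on $[N]$ with an edge $\{y_{t-1},y_t\}$ for each link. Call $T$ *good* if this graph is a forest with components of size at most $\Delta$. We show that $T$ is good with null probability $1-o(1)$.

Ignoring restarts only adds edges, so split time into *runs* at the reset coins alone. With probability at least $1-Ne^{-2\ell}$, all runs have length at most $2\ell^2$. Condition on such coins. Whenever a state reappears, join the current run to the run of that state's first appearance. The joined pairs of times form a forest, so any fixed set of $i$ pairs is joined with probability at most $N^{-i}$.

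Put $q=n'(2\ell^2)^2/N\le8/\ell^5$. The expected number of cycles among runs, counting loops and double edges, is at most $\sum_{i\ge1}q^i=o(1)$. The expected number of trees on $\ell$ runs is at most
$$\binom{n'}{\ell}\ell^{\ell-2}\Big(\frac{4\ell^4}N\Big)^{\ell-1}\le en'(eq)^{\ell-1}=o(1).$$
If neither occurs, gluing the runs at repeated states gives a forest whose components have at most $\ell\cdot2\ell^2=\Delta$ states.

*The local law.* For bad $T$ set $\mathsf M_T=\nu$. For good $T$ set
$$\mathsf M_T(\sigma)=\nu(\sigma)\prod_{\text{links }t}\frac{\mathbf 1[z(y_t)=g(y_{t-1},a_t)]}{p_{z(y_t)}}.$$
Since $g(x)\sim p$, each factor integrates to one over the label of either endpoint. Removing leaves toward any chosen root shows that $\mathsf M_T$ is a probability law with the prior marginals. It factors over components, and a link forces its endpoints to share any trap value. Hence it is local.

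*The comparison.* Fix a good $T$ with $n_1$ links, and let $n_z$ be the number of links with $z(y_t)=z$. On the support of the ideal law, the ratio of the hybrid law to the ideal law is
$$\prod_{z:\,n_z>0}(1+\varepsilon_z)^{-n_z}\ \ge\ 1-\sum_zn_z\varepsilon_z\ =\ 1-\sum_z(n_z-n_1p_z)\varepsilon_z,$$
where we used $\sum_zp_z\varepsilon_z=0$. Each cell contains fewer than $\Delta$ links, so under $\mathsf M_T$ the count $n_z$ has mean $n_1p_z$ and variance at most $\Delta n_1p_z$. By (4) and Cauchy–Schwarz, the last sum has expected absolute value at most $2J\Delta\sqrt{n'/N}=O(\ell^{-1/2})$. ∎

### A.2 Matching Two Moments

**Lemma 5.** There is a probability law $\mathsf U$ on admissible matrices with the following property. Let $\mathsf M$ be local, and let $\mathcal E$ be a set of balanced labelings with $\mathsf M(\mathcal E)\ge e^{-\Lambda^2}$. Then there are a law $\mathsf Q$ supported on $\mathcal E$ and a random admissible matrix $\widehat Z$ whose law is at most $e^{O(\Lambda^{23})}\mathsf U$, such that every entry $e$ satisfies
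$$|\mathbb E\widehat Z_e-\mathbb E_{\mathsf Q}Z_e|\le e^{-\Omega(\Lambda^2)},\qquad \mathbb E\widehat Z_e^2\le\mathbb E_{\mathsf Q}Z_e^2+e^{-\Omega(\Lambda^2)}. \tag{5}$$

*Proof.* **Step 1: Pinning.** Number the states in each cell, and call the number of a state its *position*. For each position and latent value, count the states having both. These counts take at most $(N+1)^{2J\Delta}$ joint values. After shrinking $\mathcal E$, we may assume that they are constant on $\mathcal E$ and that $\mathsf M(\mathcal E)\ge e^{-K}$, where $K=5\Lambda^5$. From now on, $N_z$ and $h_z$ denote their constant values on $\mathcal E$.

Let $\lambda=1+2^{-10}$. Choose a set $\mathcal I$ of cells and an assignment $\xi$ to them, of positive probability, that maximize
$$\lambda^{-|\mathcal I|}\,\mathsf M(\mathcal E\mid\sigma_{\mathcal I}=\xi).$$
Comparison with $\mathcal I=\emptyset$ gives $|\mathcal I|\le K/\ln\lambda$ and $\mathsf M(\mathcal E\mid\sigma_{\mathcal I}=\xi)\ge e^{-K}$.

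Call the states in these cells *pinned*. They form a set $V_0$ of size $O(\Lambda^8)$. All other states and cells are *free*. Put $\mathsf Q=\mathsf M(\cdot\mid\mathcal E,\sigma_{\mathcal I}=\xi)$. An event $\mathcal B$ that depends on $i$ free cells satisfies
$$\mathsf M(\mathcal B)-(\lambda^i-1)\ \le\ \mathsf Q(\mathcal B)\ \le\ \min(\lambda^i,e^K)\,\mathsf M(\mathcal B). \tag{6}$$
The upper bounds follow from Bayes' rule, independence of the cells and maximality. The lower bound follows by taking complements.

**Step 2: Moments of the true entries.** An entry $e=((s,a),y)$ is a *border* entry if $s$ or $y$ is pinned. It is *near* if $s$ and $y$ lie in the same free cell, and *far* otherwise. Write $m_e=\mathbb E_{\mathsf Q}Z_e$. We use the following fact: if a variable falls in two sets at distance $t$ with probabilities $q$ and $q'$, then its variance is at least $qq't^2$.

For a far entry, $\mathsf M(g(x)=z(y))=\sum_zp_z^2$. Thus (6) gives $\mathsf Q(Z_e\ne0)\in[1/7,1/4]$. Nonzero values are at least $3$, so
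$$\mathrm{Var}_{\mathsf Q}Z_e\ge1/2\qquad(e\text{ far}). \tag{7}$$

For a free cell $c$, let $q_{c,j}$ be the $\mathsf Q$-probability that its states have latent value $\mathsf T_j$. The corresponding $\mathsf M$-probability is $p_j$. On this event, every near entry of $c$ equals $h_{\mathsf T_j}$. For $j\le8$, (6) gives $q_{c,j}\ge p_j/2$. By (2) and (6),
$$3\le m_e\le\sum_zh_z\lambda p_z\le4J\qquad(e\text{ near}). \tag{8}$$

Let $j(c)$ be the largest $j$ with $q_{c,j}\ge p_j/4$, and put $t_c=p_{j(c)}\le2^{-9}$. The values $h_{\mathsf T_1}\le6$ and $h_{\mathsf T_{j(c)}}\ge3/(4t_c)$ differ by at least $1/(2t_c)$. Hence
$$\mathrm{Var}_{\mathsf Q}Z_e\ge\frac18\cdot\frac{t_c}4\cdot\frac1{4t_c^2}=\frac1{128\,t_c}\ge4\qquad(e\text{ near, in cell }c). \tag{9}$$

We next bound $\sum_ct_c$. Let $\mathcal C_j$ be the set of free cells with $q_{c,j}<p_j/4$, and let $X$ count those among them with value $\mathsf T_j$. By Markov's inequality, $\mathsf Q(X\le p_j|\mathcal C_j|/2)\ge1/2$. Under $\mathsf M$, the count $X$ is binomial, and this event has probability at most $e^{-p_j|\mathcal C_j|/8}$. So (6) gives $p_j|\mathcal C_j|\le8(K+1)$. A cell with $j(c)=j<J$ belongs to $\mathcal C_{j+1}$, and $p_j\le2p_{j+1}$. Therefore
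$$\sum_ct_c\le Np_J+16J(K+1)=O(\Lambda^{10}). \tag{10}$$

**Step 3: Border entries.** For each position, take an independent draw from $\mathsf Q$ and use it to label the free states in that position. Label $V_0$ by $\xi$. The resulting labeling $\sigma^\circ$ has the same counts $N_z$, because the counts were fixed position by position.

Set $W_e=Z(\sigma^\circ)_e$ on border entries. Such an entry depends on at most one free label, so $W_e$ has exactly the $\mathsf Q$-law of $Z_e$. The rows of pinned states sum to $N$.

States in one position lie in distinct cells, so under $\mathsf M$ their labels are independent with the prior law. By (6), the free part of $\sigma^\circ$ has density at most $e^{K\Delta}$ relative to the prior.

**Step 4: A low-rank estimate of the other entries.** We construct two labelings $\sigma'$ and $\sigma''$. Each state $s$ has two *slots*, $\sigma'(s)$ and $\sigma''(s)$. Independently in each free cell, select at most one slot, giving each slot probability $1/(2\Delta)$. Independently draw $\sigma\sim\mathsf Q$, and copy $\sigma(s)$ into each selected slot. Fill all other slots with fresh labels from the prior. The selected slots lie in distinct cells, so $(\sigma',\sigma'')$ has density at most $e^K$ relative to $\nu^{\otimes2}$.

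On non-border entries define $B_{xy}=\sum_zh_zu^z_xv^z_y$, where
$$u_x^z=p_z+2\Delta\big(\mathbf 1[g_{\sigma'}(x)=z]-p_z\big),\qquad v_y^z=p_z+2\Delta\big(\mathbf 1[z_{\sigma''}(y)=z]-p_z\big).$$
Given $\sigma$, these have means $\mathbf 1[g_\sigma(x)=z]$ and $\mathbf 1[z_\sigma(y)=z]$.

For a far entry they are conditionally independent, so $\mathbb EB_e=m_e$. For a near entry at least one of the two slots is fresh, so $\mathbb E(u_x^z-p_z)(v_y^z-p_z)=0$. By (2) and (8),
$$\mathbb EB_e=\sum_zh_zp_z\big(\mathsf Q(g(x)=z)+\mathsf Q(z(y)=z)-p_z\big)\in[0,9/4]\subseteq[0,m_e]\qquad(e\text{ near}). \tag{11}$$

We need three bounds on $B$.

- Both $u_x^z$ and $v_y^z$ lie in $[-2\Delta p_z,2\Delta]$. Hence $B_e\ge-12J\Delta^2=-O(\Lambda^7)$.
- By (6), each of the two indicators above equals one with probability at most $\lambda p_z$, and both do with probability at most $\lambda^2p_z^2$. Hence $\mathbb E(h_zu_x^zv_y^z)^2=O(\Delta^4)$, and $\mathbb EB_e^2=O(\Lambda^{14})$.
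- We have $N^{-1}\sum_y|B_{xy}|\le6\Delta^2\sum_z\big(1+N_z(\sigma'')/(Np_z)\big)$. The count $N_z(\sigma'')$ is stochastically at most $N_z+\mathrm{Bin}(N,p_z)$, and $Np_z\ge1$. Hence this row average has subexponential norm $O(\Lambda^7)$.

Let $\bar B$ be the average of $k=\Lambda^{18}$ independent copies of $B$. Its entries and row averages have variance $O(\Lambda^{-4})$. Apply Lemma 9(b) to $B_e+12J\Delta^2$ and Lemma 9(c) to the row averages, and recall that $\eta\ge1/\Lambda$. With probability $1-e^{-\Omega(\Lambda^2)}$, all entries and rows simultaneously satisfy
$$\bar B_e\ge-\eta/4,\qquad \Big|N^{-1}\sum_{y\notin V_0}(\bar B_{xy}-\mathbb EB_{xy})\Big|\le\eta/8. \tag{12}$$

**Step 5: Spikes.** The matrix $\bar B$ underestimates the near entries. Put $\omega_c=\min(1,\Lambda^3t_c)$. Independently for each near entry $e$ of each cell $c$, let
$$S_e=(m_e-\mathbb EB_e)/\omega_c$$
with probability $\omega_c$, and let $S_e=0$ otherwise. Set $S_e=0$ on far entries. By (8), (9) and (11),
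$$0\le S_e\le4N/\Lambda^9,\qquad \mathrm{Var}\,S_e\le\frac{16J^2}{\Lambda^3t_c}=O(1/\Lambda)\,\mathrm{Var}_{\mathsf Q}Z_e. \tag{13}$$
A cell has at most $2\Delta^2$ near entries. By (10), the expected number of spikes is $O(\Lambda^{19})$. By Lemma 9(a), there are at most $\Lambda^{20}$ spikes except with probability $2^{-\Lambda^{20}}$.

**Step 6: Row sums.** Put $W_e=\bar B_e+S_e$ on non-border entries. Now $\mathbb EW_e=m_e$ for every entry. For the row $x$ of a free state, let
$$R_x=\frac{\sum_yW_{xy}-N}{N-|V_0|}.$$
Define $\widehat Z_{xy}=W_{xy}-R_x$ on non-border entries, and $\widehat Z_e=W_e$ on border entries. All rows of $\widehat Z$ sum to $N$. The rows of $m$ also sum to $N$, so $\mathbb ER_x=0$ and $\mathbb E\widehat Z=m$.

In a free row, the border entries contribute $O(N/\Lambda^2)$ to the sum by (2), and the spikes contribute $O(N/\Lambda^6)$ by (13). Hence $\mathrm{Var}\,R_x=O(\Lambda^{-4})$, and $|R_x|\le\eta/4$ on the event (12). By (7), (9) and (13), every non-border entry satisfies
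$$\mathrm{Var}\,\widehat Z_e\le3\big(\mathrm{Var}\,\bar B_e+\mathrm{Var}\,S_e+\mathrm{Var}\,R_x\big)\le\mathrm{Var}_{\mathsf Q}Z_e .$$
So (5) holds at this point with no error terms.

With probability $1-e^{-\Omega(\Lambda^2)}$, the event (12) holds and there are at most $\Lambda^{20}$ spikes. Then all entries are at least $-\eta/2$, and the rank is at most $2Jk+\Lambda^{20}+3|V_0|+1\le\Lambda^{21}$. Thus $\widehat Z$ is admissible.

**Step 7: One law for all cases.** Round the spike heights down to multiples of $2^{-\Lambda^2}$ before computing $R_x$. If there are more than $\Lambda^{20}$ spikes, or the result is not admissible, replace it by the all-ones matrix. All entries are always bounded by $N^{O(1)}=e^{O(\Lambda)}$. These changes therefore alter the first two moments by $e^{-\Omega(\Lambda^2)}$, which gives (5).

The final matrix is computed by a fixed procedure from two inputs. The first is a list of $2k+1$ labelings: the $k$ pairs from Step 4, and $\sigma^\circ$ with fresh labels in place of $\xi$. Their joint density relative to $\nu^{\otimes(2k+1)}$ is at most $e^{K(k+\Delta)}=e^{O(\Lambda^{23})}$.

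The second input is a string of $O(\Lambda^{22})$ bits. It encodes $V_0$, $\xi$, the counts $N_z$ and the spikes, or it requests the all-ones matrix. The procedure does not depend on $\mathsf M$, its cells or $\mathcal E$.

Let $\mathsf U$ be the law of its output on independent prior labelings and a uniform string, with malformed or inadmissible outputs replaced by the all-ones matrix. Summing over the strings shows that the law of $\widehat Z$ is at most $e^{O(\Lambda^{23})}\mathsf U$. ∎

### A.3 The Oracle Returns a Decoy

**Lemma 6.** There is a set $\mathcal D$ of $e^{O(\Lambda^{23})}$ admissible matrices with the following property. For every local $\mathsf M$ and every objective $L(A)=\sum_e(w_eA_e^2-2b_eA_e)$ with $0\le w_e\le1$ and $|b_e|\le1$,
$$\mathsf M\Big(\sigma\text{ is balanced and }L(Z(\sigma))<\min_{\mathcal D}L-e^{-15\Lambda}\Big)<e^{-\Lambda^2}.$$

*Proof.* A sublevel set of $L$ is a halfspace in the $4N^2$ coordinates $(A_e,A_e^2)$. Let $c_1$ be a sufficiently large absolute constant. By Lemma 9(d), there is a set $\mathcal D$ of the stated size that meets every such sublevel set of $\mathsf U$-measure at least $e^{-c_1\Lambda^{23}}$.

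Suppose the displayed event $\mathcal E$ has probability at least $e^{-\Lambda^2}$, and apply Lemma 5 to it. Since $w\ge0$,
$$\mathbb EL(\widehat Z)\le\mathbb E_{\mathsf Q}L(Z)+e^{-\Omega(\Lambda^2)}\le\min_{\mathcal D}L-\tfrac12e^{-15\Lambda}.$$
Admissible matrices have entries of magnitude at most $2N$, so $|L|=O(N^4)$ on them. It follows that $L(\widehat Z)<\min_{\mathcal D}L$ with probability at least $e^{-O(\Lambda)}$. The set $\{L<\min_{\mathcal D}L\}$ then has $\mathsf U$-measure at least $e^{-c_1\Lambda^{23}}$. So it meets $\mathcal D$, a contradiction. ∎

**Lemma 7.** Fix any query $(w,b)$ and any local $\mathsf M$. Draw $\sigma\sim\mathsf M$. If $\sigma$ is balanced, form $s^\star$, $\zeta$ and $P$ as in Section 3. The probability that $\sigma$ is balanced and $P$ has strictly smaller loss than every decoy is at most $e^{-2\Lambda}$.

*Proof.* For each $s^\circ$, we normalize the objective on the kernels $\mathrm{Ker}(\cdot,\cdot,s^\circ)$. First drop the entries that are the same for all these kernels. Next subtract a constant from each remaining row of $b$ so that $b_{xN}=0$. Rows sum to one, so both operations change the loss by a constant. If all remaining coefficients vanish, then $P$ ties with a decoy whenever $s^\star=s^\circ$. Otherwise, rescale so that the largest coefficient has magnitude one, and call the result $L^{s^\circ}$.

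For each $G\in\mathcal G$, the map $A\mapsto L^{s^\circ}(\mathrm{Ker}(A,G,s^\circ))$ satisfies the hypothesis of Lemma 6 up to an additive constant. Take a union bound over $(s^\circ,G)$ and write $L=L^{s^\star}$. Outside an event of probability $N|\mathcal G|e^{-\Lambda^2}$, for every $G\in\mathcal G$ some decoy $f=\mathrm{Ker}(A,G,s^\star)$ satisfies
$$L(f)\le L\big(\mathrm{Ker}(Z(\sigma),G,s^\star)\big)+e^{-15\Lambda}. \tag{14}$$

Now condition on $\sigma$ and $s^\star$. For $y<N$, half the derivative of $L$ at $P$ in the direction $\mathbf e_{xy}-\mathbf e_{xN}$ is
$$D_{xy}=w_{xy}P(y|x)-w_{xN}P(N|x)-b_{xy}.$$
If all weights are at most $1/4$, then some $|b_{xy}|$ equals one, and $|D_{xy}|\ge1/2$. Otherwise some $D_{xy}$ is affine in $\zeta$ with slope $w_{xy}+(N-1)w_{xN}>1/4$. In both cases some $|D_{xy}|$ is at least $\delta$, except with probability at most $8\delta N^4\le e^{-3\Lambda}$.

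A step of size $\delta/2$ against this derivative lowers $L$ by at least $\delta^2/2$. Rounding $\zeta$ down to a multiple of $\delta^3$ changes $L$ by at most $16N^2\delta^3\le\delta^2/4$. So some $G\in\mathcal G$ satisfies
$$L\big(\mathrm{Ker}(Z(\sigma),G,s^\star)\big)\le L(P)-\delta^2/4.$$
Since $\delta^2/4>e^{-15\Lambda}$, (14) gives a decoy with smaller loss than $P$. The two failure probabilities sum to at most $e^{-2\Lambda}$. ∎

### A.4 Proofs of Theorems 1 and 2

**The coupling.** Extend the learner's run by $n$ further steps, in which it restarts and follows $\hat\pi$. Define an agent that behaves in the same way but answers each oracle call itself, with the first minimizer among the decoys. The decoys are fixed, so Lemma 4 applies to this agent.

Under the ideal law, condition on $T$. This fixes all queries, all observed states and both outputs. Draw $\sigma\sim\mathsf M_T$, and then $s^\star$ and $\zeta$. With probability $1-o(1)$, the following all hold.

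1. The labeling is balanced, by Lemma 4.
2. The state $s^\star$ is never observed. Indeed, a fixed state equals $s^\star$ with probability at most $p_J\cdot3/(2Np_J)$, and at most $2n$ states are observed.
3. On no query does $P$ strictly beat all decoys. This follows from Lemma 7 and a union bound over $e^\Lambda$ queries.

By Lemma 4, the same is true in the hybrid experiment.

Couple the hybrid and real experiments with the same seed and the same $(\sigma,s^\star,\zeta)$. Conditioning on balance costs $o(1)$. Away from $s^\star$, the two transition laws differ by at most $N^{-3}$ in total variation. The oracle answers agree while item 3 holds, because $P$ is last in $\mathcal F$. Hence the two executions coincide with probability $1-o(1)$.

**Proof of Theorem 2.** By the coupling and item 2, the policy $\hat\pi$ meets $s^\star$ among its first $n$ states with probability $o(1)$. It earns no reward before meeting $s^\star$. Thus $\mathbb E[(1-\gamma)V^{\hat\pi}]\le o(1)+\gamma^n=o(1)$.

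For the optimal value, consider the policy $a=\kappa(s)$ over a block of $2\ell$ steps, started anywhere in $[N]$. First use the hybrid dynamics. With constant probability, there is a reset in the first $\ell$ steps and none in the last $\ell$. By balance, the last reset lands on a lock level with probability at least $1/3$. Since $J\le\ell$, the final state is then uniform among the $O(\Lambda^{10})$ states of level $\mathsf L_J$.

Each block therefore meets $s^\star$ with probability $\Omega(\Lambda^{-10})$. Passing to the real dynamics changes this by at most $2\ell N^{-3}$. So the first rewarded time $\tau$ has mean $O(\Lambda^{11})$, and
$$(1-\gamma)V^*\ge\mathbb E\gamma^\tau\ge1-(1-\gamma)\mathbb E\tau=1-O(1/\Lambda).\qquad∎$$

**Proof of Theorem 1(a).** Work under the ideal law, given $T$. For $x=(s,a)$, let $Y_x$ be the set of states outside the cell of $s$ with latent value $g(x)$. The kernel $\widehat P$ is fixed, so independence of the cells gives
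$$\mathbb E\,\widehat P(Y_x|x)\le\sum_zp_z^2\le1/5 .$$
If $\sigma$ is balanced and $s\ne s^\star$, then
$$P(Y_x|x)\ge(1-\eta)\big(1-\Delta/N_{g(x)}\big)-N^{-3}=1-o(1).$$
Averaging over $x$ proves the bound under the ideal law. Lemma 4 and the coupling transfer it to the real experiment. ∎

**Proof of Theorem 1(b).** Put $n_0=\lceil5\ln|\mathcal F|\rceil$. Collecting the transitions $(x_i,y_i)$ takes $2n_0\le n$ steps, so Lemma 4 and the coupling apply.

In the null experiment, every decoy $f$ has $\mathbb E\prod_iNf(y_i|x_i)\le1$. By Markov's inequality, all these products are at most $|\mathcal F|^2$ with probability at least $1-1/|\mathcal F|$. The same event has probability $1-o(1)$ in the real experiment.

When $s^\star$ is not observed, $NP(y_i|x_i)\ge2$ at a link by (2), and $NP(y_i|x_i)\ge\eta/2$ at a reset. With probability at least $1-\sqrt\eta$, at most a fraction $\sqrt\eta$ of the transitions are resets. Then
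$$\sum_i\ln\big(NP(y_i|x_i)\big)\ge n_0\big((1-\sqrt\eta)\ln2-\sqrt\eta\ln(2/\eta)\big)\ge n_0/2>2\ln|\mathcal F|.$$
So $P$ is the unique maximizer of the likelihood. ∎

## B Technical Lemmas

**Lemma 8 (Normalization).** Every transition kernel of rank at most $d$ on a finite state space has a factorization as in Definition 1. For each state $y$, the function $(s,a)\mapsto P(y|s,a)$ equals $\langle\phi,\theta\rangle$ for some $\|\theta\|_2\le\sqrt d$.

*Proof.* By John's theorem, the span of the rows has a Euclidean norm $|\cdot|$ with $|u|\le\|u\|_1\le\sqrt d\,|u|$. Let the coordinates of $\mu$ be an orthonormal basis for this norm, padded with zeros. Let $\phi(s,a)$ be the coefficients of the row $P(\cdot|s,a)$. Then $\|\phi(s,a)\|_2\le1$. For a unit vector $\theta$ and $\|v\|_\infty\le1$,
$$\sum_y\langle\theta,\mu(y)\rangle v(y)\le\|\langle\theta,\mu\rangle\|_1\le\sqrt d .$$
Taking $v$ to be the indicator of $y$ gives $\|\mu(y)\|_2\le\sqrt d$, which proves the last claim. ∎

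**Lemma 9 (Standard facts).** Below, $\bar X$ is the mean of $k$ independent copies of $X$.

(a) (Chernoff bounds.) If $X$ is a sum of independent Bernoulli variables, then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. Also $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.

(b) (Maurer, 2003.) If $X\ge0$ and $t>0$, then $\Pr(\bar X\le\mathbb EX-t)\le\exp\big(-kt^2/(2\,\mathbb EX^2)\big)$.

(c) (Bernstein's inequality; Vershynin, 2018, Section 2.8.) If $X$ has subexponential norm at most $M$, then $\mathrm{Var}\,X=O(M^2)$. For $0<t\le M$, we have $\Pr(|\bar X-\mathbb EX|\ge t)\le2\exp(-\Omega(kt^2/M^2))$.

(d) (Haussler and Welzl, 1987.) For every finitely supported probability measure on $\mathbb R^D$ and $0<\varepsilon<1/2$, some set of $O\big((D/\varepsilon)\log(D/\varepsilon)\big)$ points of its support meets every halfspace of measure at least $\varepsilon$.
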